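# A dichotomy for the entropy cones of marginal scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all marginal scenarios in which Shannon-type inequalities describe the closed cone of classical entropy vectors. The variables have arbitrary finite alphabets, and no causal constraints are imposed. There are only two possibilities. If the scenario excludes five explicit minors, the Shannon-type inequalities are exact, the cone is generated by subspace arrangements, and membership is a linear program of quadratic size. Otherwise the cone is not semialgebraic, so no finite list of linear or polynomial inequalities describes it. Among Bell scenarios with at least two parties and at least two settings per party, the first case occurs exactly when there are two parties and one of them has at most three settings.

## I. Introduction

When only some subsets of a collection of random variables can be observed together, the existence of a joint distribution constrains the observed entropies. The constraints include the entropic Bell inequalities of Braunstein and Caves [1]. They are normally computed by eliminating the unobserved entropies from Shannon's inequalities [2–4]. This gives an outer approximation, and one would like to know when it is exact.

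For a single, fully observed set of variables the answer is known. Shannon's inequalities suffice for three variables and fail for four [5]. With four variables, infinitely many linear inequalities are needed [6]. The entropy region has recently been shown not to be semialgebraic [7].

Much less is known for limited marginals. Fritz and Chaves [2] solved the cycles, and observed that the Zhang–Yeung inequality is relevant in a scenario with four variables. Weilenmann and Colbeck [8] obtained positive and negative results for particular causal structures.

Budroni, Miklin and Chaves [9] identified the unknown quality of the Shannon approximation as one of the two main weaknesses of the entropic method, the other being its computational cost. They used adhesivity [10] to construct tighter approximations. In one example they found non-Shannon inequalities. In the bipartite Bell scenario with three settings per party, they found by computer that all their approximations coincide. This left open whether the common approximation is the true cone, and which feature of a scenario accounts for the difference.

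Here we answer these questions for every marginal scenario.

## II. Summary of the results

Our main result, Th. 4, says that the following properties of a scenario are equivalent: its entropy cone is the projected Shannon cone; its entropy cone is semialgebraic; it has none of five particular minors; it can be assembled from two explicit kinds of pieces. In particular, a scenario needs either no non-Shannon inequality or infinitely many.

The proof has three parts. In Sec. IV, repeated use of adhesivity shows that each of the five minors prevents a semialgebraic description. In Sec. V we show that, on the two kinds of pieces, every polymatroid agrees with a subspace arrangement up to scaling and limits. In Sec. VI we prove that these cases are exhaustive. Section VII treats Bell and contextuality scenarios, including both examples of Ref. [9] mentioned above.

Several ideas come from earlier work. The excluded-minor formulation parallels the theorem that cycle inequalities describe the cut cone of a graph exactly when it has no $K_5$ minor [11]. Our short and long edges parallel the supply and demand edges of that theory.

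The strategy of Sec. IV is to match inequalities having exponential coefficients with a suitable curve of distributions. It was proposed in Refs. [12,13] and carried out in Ref. [7], using inequalities from Ref. [14]. We claim no novelty for the non-semialgebraicity of the full entropy region. We need a version whose terms can be controlled in sparse scenarios, and we prove it directly.

## III. Preliminary notions

### A. Marginal scenarios and minors

A *marginal scenario* $\mathcal M$ on a finite set $V$ of nodes is a family of subsets, called *contexts*, that contains all singletons and is closed under taking subsets. We specify it by its maximal contexts. The *graph* of $\mathcal M$, or its 2-section, has the two-element contexts as edges. Every graph is itself a scenario.

A scenario $\mathcal N$ is a *minor* of $\mathcal M$ if one can assign disjoint nonempty sets $V_x\subset V$ to the nodes $x$ of $\mathcal N$ so that:

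- each $V_x$ is connected in the graph of $\mathcal M$;
- for each $N\in\mathcal N$, some context of $\mathcal M$ meets every $V_x$ with $x\in N$.

This relation is transitive, and for graphs it is the usual one.

A *wheel* consists of a cycle, its rim, and a hub adjacent to all rim nodes. The *prism* is the graph with triangles $abc$ and $a'b'c'$ and further edges $aa',bb',cc'$. Its triangles are not contexts. The five obstructions are the following.

| Scenario | Definition |
|---|---|
| $\mathcal F_1$ | The contexts $XYC$, $XYD$, $CD$ |
| $\mathcal F_2$ | The complete graph on $X,Y,C,D,S$ |
| $\mathcal F_3$ | The wheel with hub $X$ and rim $C,Y,T,D$, plus the context $XYC$ |
| $\mathcal F_4$ | The wheel with hub $X$ and rim $C,S,Y,T,D$ |
| $\mathcal F_5$ | The graph $\mathcal F_4$ with the edge $XD$ replaced by $YD$ |

The graph $\mathcal F_5$ is a prism, with triangles $CSX$ and $DYT$, plus the edge $XY$. All ways of adding an edge to the prism are isomorphic.

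For $n\ge0$, the *book* $\mathcal B_n$ has a context $pqw$, its *spine*, and nodes $v_1,\dots,v_n$ with contexts $v_ip$, $v_iq$, $v_iw$. To *glue* two scenarios is to take their union, when their node sets intersect in a common context of size at most two. We call a scenario *tame* if it is contained in one obtained from books and prisms by repeated gluing.

### B. Entropic cones

The Shannon cone $\Gamma$ consists of the polymatroids on $V$, that is, the monotone submodular functions $H:2^V\to\mathbb R$ with $H(\emptyset)=0$. As in Ref. [9], $\Gamma^*$ denotes the *closure* of the set of entropy vectors. It is a convex cone.

Let $\Gamma^{\rm lin}$ be the closed convex cone generated by the functions $M\mapsto\dim\sum_{v\in M}\mathbf v$, where the $\mathbf v$ are subspaces over a finite field. Then $\Gamma^{\rm lin}\subset\Gamma^*\subset\Gamma$, and $\Gamma^{\rm lin}$ satisfies Ingleton's inequality [15]
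$$I(X:Y)\le I(X:Y|C)+I(X:Y|D)+I(C:D).$$
We write $\Pi_{\mathcal M}$ for the projection onto the coordinates indexed by $\mathcal M$.

We use information-theoretic notation for all polymatroids, and put $r^+=\max(r,0)$. The following Shannon-type inequalities will be used repeatedly:
$$I(u:y|z)\le I(x:y|z)+H(u|x),\tag{1}$$
$$H(u|z)\le H(u|x)+H(u|y)+I(x:y|z),\tag{2}$$
$$I(u:x)+I(u:y)-H(u)\le I(x:y).\tag{3}$$
The first follows from the chain rule, the second from the first, and the third is the second with $z=\emptyset$.

The interaction information
$$\iota(x,y,z)=I(x:y)-I(x:y|z)=I(z:x)+I(z:y)-I(z:xy)$$
is symmetric and at most each pairwise mutual information. The distance $d(x,y)=H(x|y)+H(y|x)$ obeys the triangle inequality, and $|H(x)-H(y)|\le d(x,y)$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. Such sets are closed under projection. A semialgebraic function $g:(0,1)\to\mathbb R$ satisfies $|g(x)|\le x^{-N}$ near zero for some $N$ [16].

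**Lemma 1.** *If $\mathcal N$ is a minor of $\mathcal M$, then $\Pi_{\mathcal N}(\Gamma^*)$ is a linear image of a linear section of $\Pi_{\mathcal M}(\Gamma^*)$. The same section and map work for $\Gamma^{\rm lin}$.*

*Proof.—* Impose $d(u,v)=0$ on every edge inside a set $V_x$. All nodes of $V_x$ then determine each other. For $N\in\mathcal N$, read off the entropy of a context having one node in each $V_x$, $x\in N$. This equals the entropy of any other choice of representatives, so we obtain a point of the cone for $\mathcal N$. Every point arises in this way: place a copy of $x$ at each node of $V_x$ and constants elsewhere. $\square$

## IV. Adhesivity and the five obstructions

Adhesivity allows us to *resample* a variable $W$ over a set $Z$ of variables. The new variable has the same joint distribution with $Z$, and is conditionally independent of the remaining variables given $Z$. For four variables, put
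$$\eta=I(C:D)+I(X:Y|C)+I(X:C|Y)+I(X:Y|D)+I(X:D|Y).$$

**Theorem 1.** *For every integer $k\ge1$, all points of $\Gamma^*$ satisfy*
$$(2^k-1)\big[I(X:Y)-(2k-1)\eta\big]\le H(Y|X).\tag{4}$$

*Proof.—* By continuity it suffices to consider random variables. Whenever $I(W:B|XA)=0$, we have
$$I(W:X|B)\le I(X:A|B)+I(W:X|AB)\le I(X:A|B)+I(W:X|A).\tag{5}$$

We construct variables $W_0,W_1,\dots$ satisfying
$$I(W_j:X)=I(X:Y),\qquad I(W_j:CD|XY)=0,\qquad I(W_j:X|Y)\le j\eta,$$
and follow the quantity $u_j=I(W_j:Y|X)$. Start with $W_0=Y$, so that $u_0=H(Y|X)$.

Given $W=W_j$, submodularity and data processing give
$$I(W:C)+I(W:D)\le I(C:D)+I(W:XY)=I(C:D)+I(X:Y)+u_j.$$
By Eq. (5), $I(W:X|C)\le j\eta+I(X:Y|C)$, and likewise for $D$. Since $I(W:C|X)=I(W:C)+I(W:X|C)-I(W:X)$, it follows that
$$I(W:C|X)+I(W:D|X)\le u_j-I(X:Y)+(2j+1)\eta.$$

By symmetry, suppose the first term on the left is the smaller one. Resample $W$ over $XC$ to obtain $W'$. Then $I(W':Y|X)\le I(W:C|X)$, and Eq. (5) gives
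$$I(W':X|Y)\le I(X:C|Y)+I(W:X|C)\le(j+1)\eta.$$
Resampling $W'$ over $XY$ produces $W_{j+1}$ with all the required properties.

Put $c=I(X:Y)-(2k-1)\eta$. For $j<k$ we have shown that $u_{j+1}+c\le(u_j+c)/2$. As $u_k\ge0$, we obtain $c\le2^{-k}(u_0+c)$, which is Eq. (4). $\square$

The matching distributions come from the familiar four-atom construction [17]. Let $C,D$ be independent bits, each equal to $1$ with probability $\varepsilon$, and set
$$X=C\wedge D,\qquad Y=C\vee D.\tag{6}$$
Given either input, one of $X,Y$ is constant. Hence $I(C:D)=I(X:Y|C)=I(X:Y|D)=0$. With $h$ the binary entropy and $\theta=\varepsilon^2\log(1/\varepsilon)$,
$$\begin{aligned}
H(X)&=h(\varepsilon^2)=2\theta+O(\varepsilon^2),\\
H(X|C)=H(X|D)&=\varepsilon h(\varepsilon)=\theta+O(\varepsilon^2),\\
H(X|Y)&=(2\varepsilon-\varepsilon^2)\,h\big(\varepsilon/(2-\varepsilon)\big)=\theta+O(\varepsilon^2).
\end{aligned}$$
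Moreover, $I(X:C|Y)=I(X:D|Y)=H(X|Y)-H(X|C)$. Therefore
$$I(X:Y)=\theta+O(\varepsilon^2),\qquad \eta=O(\varepsilon^2),\qquad H(X|C)-I(X:Y)=O(\varepsilon^2).\tag{7}$$

**Theorem 2.** *If $\mathcal M$ has one of $\mathcal F_1,\dots,\mathcal F_5$ as a minor, then $\Pi_{\mathcal M}(\Gamma^*)$ is not semialgebraic and differs from $\Pi_{\mathcal M}(\Gamma^{\rm lin})$.*

*Proof.—* By Lemma 1 we may take $\mathcal M=\mathcal F_i$. The quantities $I(X:Y)$, $H(Y|X)$ and $I(C:D)$ are observable in every case. We give a linear section and an observable linear functional $\tilde\eta$ with two properties. First, $\eta\le\tilde\eta$ for all polymatroids in the section. Second, the distribution (6) extends to a point of the section with $\tilde\eta=O(\varepsilon^2)$.

For $\mathcal F_1$, take $\tilde\eta=\eta$.

For $\mathcal F_2$, impose $H(X|S)=H(Y|S)=0$ and $H(S)=H(XY)$. Then $H(XYC)=H(SC)$ and $H(XYD)=H(SD)$, so $\eta$ is observable. Extend Eq. (6) by $S=(X,Y)$.

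For $\mathcal F_3$ and $\mathcal F_4$, impose $H(Y|T)=H(D|T)=0$. Then
$$I(X:Y|D)\le I(X:T)-I(X:D),\qquad I(X:D|Y)\le I(X:T)-I(X:Y),$$
with equality for $T=(Y,D)$. In $\mathcal F_3$, the two corresponding terms with $C$ are observable. In $\mathcal F_4$, treat them in the same way using $S=(C,Y)$. Substituting these bounds into $\eta$ defines $\tilde\eta$.

For $\mathcal F_5$, treat $S$ as in $\mathcal F_4$ and impose $H(X|T)=H(D|T)=0$. Then $I(X:Y|D)\le I(Y:T)-I(Y:D)$, with equality for $T=(X,D)$. For the remaining term, Eq. (1) gives
$$\begin{aligned}I(X:D|Y)&=I(X:D)+I(X:Y|D)-I(X:Y)\\&\le I(C:D)+I(X:Y|D)+H(X|C)-I(X:Y).\end{aligned}$$
By Eq. (7), the resulting $\tilde\eta$ is again $O(\varepsilon^2)$.

Now let $g(x)$ be the infimum of $H(Y|X)$ over the points of $\Pi_{\mathcal M}(\Gamma^*)$ in the section with $I(X:Y)=1$ and $\tilde\eta\le x$. Since $\varepsilon^2/\theta\to0$, rescaling our example shows that such points exist for every $x>0$. Thus $g$ is finite. However, Eq. (4) gives $g(1/(4k))\ge(2^k-1)/2$. A semialgebraic function cannot grow this fast, so the cone is not semialgebraic.

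Finally, Ingleton's inequality implies $I(X:Y)\le\tilde\eta$ on the section of $\Pi_{\mathcal M}(\Gamma^{\rm lin})$. Our example violates this for small $\varepsilon$. $\square$

## V. Exact characterization of tame scenarios

We now show that, on a tame scenario, every rational polymatroid agrees with a subspace arrangement up to scale. This suffices to identify the projected cones, because $\Gamma$ is generated by rational points.

### A. One-sided realizations

We work over the algebraic closure of a finite field. Every finite arrangement is then defined over a finite subfield. The subspace assigned to a node $v$ is written $\mathbf v$. An arrangement *realizes* $H$ on a context $M$ if $\dim\sum_{v\in M}\mathbf v=H(M)$.

At any stage we may multiply $H$ by a positive integer and replace the arrangement by the direct sum of that many copies. We therefore treat rational numbers of vectors as integers. A *fresh* vector is a new basis vector adjoined to the ambient space. We write
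$$\dim(\mathbf u|\mathbf w)=\dim(\mathbf u+\mathbf w)-\dim\mathbf w,\qquad d(\mathbf u,\mathbf w)=\dim(\mathbf u|\mathbf w)+\dim(\mathbf w|\mathbf u).$$

We always require $\dim\mathbf v=H(v)$. An edge $uv$ labelled *short* requires $\dim(\mathbf u\cap\mathbf v)\ge I(u:v)$, or equivalently $d(\mathbf u,\mathbf v)\le d(u,v)$. An edge labelled *long* requires the reverse weak inequality.

**Lemma 2.** *Let $E$ be a set of edges of $\mathcal M$. Suppose that, for every labelling of $E$, some arrangement satisfies the labels and realizes $H$ on all other contexts. Then $H$ can be realized on all of $\mathcal M$.*

*Proof.—* Choose one normalized dimension vector for each labelling. If $\Pi_{\mathcal M}H$ lay outside their convex hull, some linear functional would be strictly smaller on all of them than on $\Pi_{\mathcal M}H$. Label an edge long when its coefficient in this functional is positive, and short otherwise. The corresponding vector gives a contradiction. Hence $\Pi_{\mathcal M}H$ is a rational convex combination of the chosen vectors, and a direct sum realizes it. $\square$

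### B. Two constructions of subspaces

Fix subspaces $\mathbf p,\mathbf q$. A *family of type* $(k,\alpha,\beta)$ and size $n$ consists of:

- $k$ generic vectors from $\mathbf p\cap\mathbf q$;
- $\alpha-k$ generic vectors from $\mathbf p$, and $\beta-k$ from $\mathbf q$;
- $n-s$ fresh vectors, where $s=\alpha+\beta-k$.

All these counts must be nonnegative. We also require $k\le\dim(\mathbf p\cap\mathbf q)$, $\alpha\le\dim\mathbf p$ and $\beta\le\dim\mathbf q$.

The *nullity* of a family is its size minus its rank. Rado's theorem [18] states that generic vectors, one from each of subspaces $\mathbf f_1,\dots,\mathbf f_r$, have nullity
$$\max_{J\subset\{1,\dots,r\}}\Big[|J|-\dim\Big(\sum_{i\in J}\mathbf f_i\,\Big|\,\mathbf w\Big)\Big]$$
modulo a fixed subspace $\mathbf w$. Over an infinite field, finitely many such genericity requirements can be met simultaneously.

A family defines a subspace $\mathbf v$: take its span and pad it with fresh vectors to dimension $n$. Rado's theorem gives $\dim(\mathbf v\cap\mathbf p)\ge\alpha$, $\dim(\mathbf v\cap\mathbf q)\ge\beta$, and
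$$\begin{aligned}\dim(\mathbf v\cap\mathbf w)\le\max\{&0,\ k-\dim(\mathbf p\cap\mathbf q|\mathbf w),\ \alpha-\dim(\mathbf p|\mathbf w),\\&\beta-\dim(\mathbf q|\mathbf w),\ s-\dim(\mathbf p+\mathbf q|\mathbf w)\}.\end{aligned}\tag{8}$$
For two disjoint families, the intersection is bounded by the nullity of their union:
$$\begin{aligned}\dim(\mathbf v\cap\mathbf v')\le\max\{&0,\ k+k'-\dim(\mathbf p\cap\mathbf q),\ \alpha+\alpha'-\dim\mathbf p,\\&\beta+\beta'-\dim\mathbf q,\ s+s'-\dim(\mathbf p+\mathbf q)\}.\end{aligned}\tag{9}$$

As a special case, we *attach* $v$ to a node $x$ by taking $I(v:x)$ generic vectors from $\mathbf x$ and $H(v|x)$ fresh vectors. This realizes $vx$. If $xy$ is already realized, Eqs. (8) and (1) give
$$\dim(\mathbf v\cap\mathbf y)\le\big(I(v:x)-H(x|y)\big)^+\le I(v:y),$$
so a long edge $vy$ is satisfied.

The second construction places a subspace close to three others.

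**Lemma 3.** *Let $\mathbf p,\mathbf q,\mathbf w$ be subspaces. Put $t=\dim(\mathbf p\cap\mathbf q\cap\mathbf w)$ and $\Sigma=\dim\mathbf p+\dim\mathbf q+\dim\mathbf w$. Let $m,R_p,R_q,R_w$ be nonnegative rationals and $R=R_p+R_q+R_w$. Suppose that, for distinct $x,y\in\{p,q,w\}$,*
$$|m-\dim\mathbf x|\le R_x,\qquad d(\mathbf x,\mathbf y)\le R_x+R_y,\tag{10}$$
*and that*
$$\Sigma-R-2t\le m\le\Sigma+R-2\dim(\mathbf p+\mathbf q+\mathbf w).\tag{11}$$
*Then some subspace of dimension $m$ is within distance $R_x$ of each $\mathbf x$. For two given subspaces, Eq. (10) alone suffices.*

*Proof.—* We need an intersection of dimension at least $g_x=(m+\dim\mathbf x-R_x)/2$ with each $\mathbf x$. By Eq. (10), $g_x\le\dim\mathbf x$.

Three subspaces decompose into a direct sum of one-dimensional blocks and planes containing three distinct lines. Suppose there are $n_{xy}$ lines shared by exactly $\mathbf x$ and $\mathbf y$, $t$ lines shared by all three, and $\ell$ planes. Select $n'_{xy}\le n_{xy}$, $t'\le t$ and $\ell'\le\ell$ of these blocks, and $e_x$ further vectors from each $\mathbf x$. We minimize
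$$\sum n'_{xy}+t'+2\ell'+\sum e_x\quad\text{subject to}\quad n'_{xy}+n'_{xz}+t'+\ell'+e_x\ge g_x,$$
with all variables nonnegative. If the minimum is at most $m$, padding the span with fresh vectors finishes the construction.

By linear programming duality, the minimum equals the maximum over $\lambda\in[0,1]^3$ of
$$\sum_x\lambda_xg_x-\sum_{\{x,y\}}n_{xy}(\lambda_x+\lambda_y-1)^+-t\Big(\sum_x\lambda_x-1\Big)^+-\ell\Big(\sum_x\lambda_x-2\Big)^+.$$
The maximum occurs at a vertex of the subdivision of the cube into regions of linearity. Such a vertex solves a nonsingular $3\times3$ system with $0/1$ coefficients and integer right-hand side. The determinant is $\pm1$ unless the system consists of the three equations $\lambda_x+\lambda_y=1$. We therefore need only the corners and the centre of the cube. The values there are
$$0,\quad g_x,\quad g_x+g_y-\dim(\mathbf x\cap\mathbf y),\quad \sum g_x-\Sigma+\dim(\mathbf p+\mathbf q+\mathbf w),\quad \tfrac12\Big(\sum g_x-t\Big).$$
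Equations (10) and (11) say that all of them are at most $m$.

For the last assertion, take $\mathbf w=0$ and $R_w=m$. $\square$

### C. Books

The dimensions of three subspaces and of their sums do not determine their common intersection. We must choose it to suit all the other nodes at once. For nodes $p,q,w$, define
$$L(u)=H(u)-H(u|p)-H(u|q)-H(u|w),$$
$$\tau(p,q,w)=\max\Big\{0,\ \iota(p,q,w),\ \max_{u\in V}L(u)\Big\}.$$
The number $\tau$ is symmetric in $p,q,w$, and $\tau\le I(p:q)$ by Eq. (2). In terms of distances,
$$2L(u)=\sum_{x\in\{p,q,w\}}\big[H(x)-d(u,x)\big]-H(u).\tag{12}$$

**Lemma 4.** *For nodes $p,q,v,w$, put*
$$\kappa(v,w)=\Big(I(v:p)+I(v:q)-\min\{H(v),\ I(v:w)+H(pq|w)\}\Big)^+.$$
*Then $\kappa(v,w)\le\iota(p,q,v)^+$ and*
$$\kappa(v,w)+\tau(p,q,w)\le I(p:q)+I(v:w).\tag{13}$$

*Proof.—* Both terms in the minimum are at least $I(v:pq)$, which gives the first claim. Thus $\kappa$ and $\tau$ are each at most $I(p:q)$, and in proving Eq. (13) we may assume both are positive.

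Suppose $\tau=L(u)$. Applying Eqs. (2) and (1) to $H(u)=H(u|v)+I(u:v)$ gives $L(u)\le I(p:q|v)+I(v:w)$. Adding $\kappa\le I(p:q)-I(p:q|v)$ proves the claim.

Suppose instead that $\tau=\iota(p,q,w)$. We must show $\kappa\le I(v:w)+I(p:q|w)$. If the minimum is $H(v)$, this is Eq. (2) with $u=v$ and $z=w$. Otherwise it reads
$$I(v:p)+I(v:q)\le2I(v:w)+H(p|w)+H(q|w),$$
which follows from Eq. (1). $\square$

In particular, if $pq$ is realized, there is a family of size $H(v)$ and type
$$\big(\kappa(v,w),\ I(v:p),\ I(v:q)\big),\qquad\text{with}\quad s\le I(v:w)+H(pq|w).\tag{14}$$

**Proposition 1.** *Every rational polymatroid can be realized on $\mathcal B_n$.*

*Proof.—* Write $\tau=\tau(p,q,w)$. Build $\mathbf p,\mathbf q,\mathbf w$ from the following independent blocks, where $\{x,y,z\}=\{p,q,w\}$:

- $H(x|yz)$ lines belonging only to $\mathbf x$;
- $I(x:y)-\tau$ lines shared by exactly $\mathbf x$ and $\mathbf y$;
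- $\tau$ lines shared by all three;
- $\tau-\iota(p,q,w)$ planes in which the three subspaces are distinct lines.

All multiplicities are nonnegative. The spine is realized, and its common intersection has dimension $\tau$.

Apply Lemma 2 to the edges outside the spine. Each further node $v$ can be treated separately.

If at least two edges at $v$ are long, attach $v$ to the remaining spine node.

If only $vw$ is long, use the family (14). The two short edges are satisfied. Since $\dim(\mathbf p\cap\mathbf q|\mathbf w)=I(p:q)-\tau$, every term in Eq. (8) is at most $I(v:w)$, by Eqs. (13), (1) and (14). The other choices of a single long edge are symmetric.

If all three edges are short, use Lemma 3 with $m=H(v)$ and $R_x=d(v,x)$. Equation (10) is immediate. By Eq. (12), the lower bound in Eq. (11) is $L(v)\le\tau$. The upper bound is the Shannon inequality $H(pqw)\le H(v)+\sum_xH(x|v)$. $\square$

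### D. The prism

We first extend the generic construction to a path $p,x,x',q$.

**Lemma 5.** *Suppose $pq$ is realized, and let $x,x'$ be further nodes. There are rationals $0\le k_0\le k_1$ with the following property. For each rational $k\in[k_0,k_1]$, the nodes $x,x'$ can be given overlapping families of types*
$$(k,I(x:p),\beta)\quad\text{and}\quad(k,\alpha,I(x':q))$$
*that satisfy short labels on $px$, $xx'$ and $x'q$. For both $y=x$ and $y=x'$:*

*(a) $\alpha\le I(y:p)$ and $\beta\le I(y:q)$;*

*(b) $k_0\le\big(I(y:p)+I(y:q)-H(y)\big)^+$ and $k_1\le\iota(p,q,y)^+$;*

*(c) if $k=k_1$, the family of $y$ has $s\le I(y:pq)$.*

*Proof.—* Put
$$\alpha_0=\big(I(x:p)-H(x|x')\big)^+,\qquad \beta_0=\big(I(x':q)-H(x'|x)\big)^+,$$
$$k_0=\big(\alpha_0+\beta_0-I(x:x')\big)^+,\qquad k_1=\max\{k_0,\ \beta_0-I(x:q|p),\ \alpha_0-I(x':p|q)\}.$$
Both $\alpha_0$ and $\beta_0$ are at most $I(x:x')$, and hence so is $k_1$. By Eq. (1), $\alpha_0\le I(y:p)$ and $\beta_0\le I(y:q)$ for both values of $y$.

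We check (b). If $k_0>0$, then $\alpha_0,\beta_0>0$ and
$$k_0=I(x:p)+\beta_0-H(x)\le I(x:p)+I(x:q)-H(x)\le\iota(p,q,x).$$
The same holds for $x'$. Next, $\beta_0-I(x:q|p)\le\iota(p,q,x)$. If this term is positive, Eq. (1) also gives
$$\beta_0-I(x:q|p)=I(x':q)-H(x'|x)-I(x:q|p)\le\iota(p,q,x').$$
The last term in $k_1$ is symmetric.

Now set $\alpha=\max(\alpha_0,k)$ and $\beta=\max(\beta_0,k)$. Then (a) holds. Also $\alpha+\beta-k\le I(x:x')$, since the left side is one of $\alpha_0+\beta_0-k$, $\alpha_0$, $\beta_0$ and $k$.

Give the two nodes a common family of type $(k,\alpha,\beta)$ and size $I(x:x')$. For $x$, add $H(x|x')$ vectors, of which $I(x:p)-\alpha$ are generic in $\mathbf p$ and the others fresh. Do the analogous thing for $x'$ and $\mathbf q$. If the common family has nullity $\nu$, let the two subspaces share $\nu$ of their padding vectors. All three short labels are then satisfied.

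For $k=k_1$, the family of $x$ has
$$s=I(x:p)+(\beta_0-k_1)^+\le I(x:p)+I(x:q|p)=I(x:pq).$$
This and its counterpart for $x'$ prove (c). $\square$

**Proposition 2.** *Every rational polymatroid can be realized on the prism.*

*Proof.—* Apply Lemma 2 to all nine edges.

Suppose first that a node $v$ has two long edges $vy,vy'$, and let $x$ be its third neighbour. Delete $v$ and add the edges $xy,xy'$. The resulting graph has five nodes and at most eight edges, so it is contained in $\mathcal B_2$. Realize it by Prop. 1 and attach $v$ to $x$.

We may now assume that the long edges form a matching. Up to symmetry, there are five cases.

*Case 1: at most one edge is long.* Let $x$ be an endpoint of that edge, or any node if there is none. Fix a generic ordered basis of $\mathbf x$ and a sequence of fresh vectors. Give each node $v$ the first $I(v:x)$ basis vectors and the first $H(v|x)$ fresh vectors. Edges at $x$ are realized. For every other edge, Eq. (1) gives
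$$\dim(\mathbf u\cap\mathbf v)=\min\{I(u:x),I(v:x)\}+\min\{H(u|x),H(v|x)\}\ge I(u:v).$$

*Case 2: the long edges are $aa',bb'$ and possibly $cc'$.* Realize $(p,q)=(c,c')$. Apply the construction of Case 1 to $a,b$ over $p$, and separately to $a',b'$ over $q$. The edges of both triangles are satisfied. Equations (9) and (3) give
$$\dim(\mathbf a\cap\mathbf a')\le\big(I(a:p)+I(a':q)-H(pq)\big)^+\le I(a:a'),$$
and likewise for $bb'$.

*Case 3: the long edges are $ab$ and $b'c'$.* Realize $(p,q)=(c,a')$. The short edges form the three paths
$$p,a,q;\qquad p,c',q;\qquad p,b,b',q.$$
On the last path use Lemma 5 with $k=k_1$. For $(v,w)=(a,b)$ and $(v,w)=(c',b')$, give $v$ the family (14).

We apply Eq. (9) to $vw$. Its first nontrivial term is at most $I(v:w)$ by Eq. (13), since $k_1\le\tau(p,q,w)$. The next two obey the same bound by Lemma 5(a) and Eq. (3). By Eq. (14) and Lemma 5(c), the last is at most
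$$I(v:w)+H(pq|w)+I(w:pq)-H(pq)=I(v:w).$$

*Case 4: the long edges are $bc,b'c'$ and possibly $aa'$.* Realize $(p,q)=(a,a')$. Apply Lemma 5 to the paths $p,b,b',q$ and $p,c,c',q$, with parameters $k^b$ and $k^c$. Put $\gamma=\min\{I(b:c),I(b':c')\}$.

Lemma 5(b) gives $k_0^b\le\tau(p,q,b)$ and $k_0^c\le\kappa(c,b)$, and the same bounds with $b',c'$ in place of $b,c$. By Eq. (13),
$$k_0^b+k_0^c\le I(p:q)+\gamma.$$
If the upper endpoints $k_1^b,k_1^c$ also satisfy this bound, choose them. Otherwise choose parameters with $k^b+k^c=I(p:q)+\gamma$.

For the edge $bc$, call the four nontrivial terms of Eq. (9) $E_1,\dots,E_4$. We have $E_1\le\gamma$. Lemma 5(a) and Eq. (3) give $E_2\le I(b:c)$ and $E_3\le\gamma$. With the upper endpoints, Lemma 5(c) and Eq. (3) give
$$E_4\le I(b:pq)+I(c:pq)-H(pq)\le I(b:c).$$
With the other choice, $E_1=\gamma$, so $E_4=E_2+E_3-E_1\le I(b:c)$. The edge $b'c'$ is symmetric.

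*Case 5: the long edges are $bc$ and $aa'$.* Realize the triple $(p,q,w)=(b,c,a')$ as in Prop. 1, with common intersection $\tau(p,q,w)$. Construct $\mathbf a$ as in that proof. It remains to place $\mathbf b'$ and $\mathbf c'$, all of whose edges are short. We first construct a centre for the triangle $U=\{b',c',w\}$.

For $\{u,v,v'\}=U$, put
$$r_u=H(uv)+H(uv')-H(vv')-H(u)\ge0.$$
Then $r_u+r_v=d(u,v)$. In the notation of Lemma 3, set
$$R_p=r_{b'}+d(b',p),\qquad R_q=r_{c'}+d(c',q),\qquad R_w=r_w,$$
$$m_0=\Sigma+R-2H(pqw),\qquad m=\min\Big\{m_0,\ \min_{u\in U}\big(H(u)+r_u\big)\Big\}.$$

Let $m_1=H(b'c')+H(b'w)+H(c'w)-2H(b'c'w)$, which is nonnegative by submodularity. Direct substitution gives
$$m_0-m_1=2\big[H(b'c'w)+H(p|b')+H(q|c')-H(pqw)\big]\ge0,$$
$$m_1-\big(H(u)-r_u\big)=2I(v:v'|u)\ge0.$$
Also $H(v)+r_v\ge H(u)-r_u$ for all $u,v\in U$. Hence $m\ge0$ and $|m-H(u)|\le r_u$ for all $u\in U$. Equation (10) now follows from the triangle inequality, and the upper bound in Eq. (11) holds by the definition of $m$.

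For the lower bound there are two possibilities. If $m=m_0$, then
$$\Sigma-R-m=2H(pqw)-2R\le2H(pqw)-d(p,q)-d(p,w)-d(q,w)=2\iota(p,q,w).$$
If $m=H(u)+r_u$, the triangle inequality gives $d(u,p)+d(u,q)+d(u,w)\le R+r_u$. Then $\Sigma-R-m\le2L(u)$ by Eq. (12). In both cases $\Sigma-R-m\le2\tau$.

Lemma 3 supplies a subspace $\mathbf z$ of dimension $m$ within the distances $R_p,R_q,R_w$. Its two-subspace version then supplies $\mathbf b'$, of dimension $H(b')$, within distance $r_{b'}$ of $\mathbf z$ and $d(b',p)$ of $\mathbf p$. Construct $\mathbf c'$ in the same way. The edges $b'p$ and $c'q$ are satisfied. So are the edges within $U$, because $d(\mathbf u,\mathbf v)\le r_u+r_v=d(u,v)$. $\square$

**Theorem 3.** *If $\mathcal M$ is tame, then $\Pi_{\mathcal M}(\Gamma^{\rm lin})=\Pi_{\mathcal M}(\Gamma^*)=\Pi_{\mathcal M}(\Gamma)$.*

*Proof.—* Propositions 1 and 2 cover books and prisms. Suppose $H$ is realized, at a common scale, on two scenarios that are to be glued. Within its span, an arrangement of at most two subspaces is determined up to isomorphism by its dimension function. We can therefore identify the two ambient spaces along the span of the shared subspaces. Both arrangements embed in the result, so $H$ is realized on the union.

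The property also passes to subscenarios, since a polymatroid extends to additional nodes of entropy zero. $\square$

## VI. Classification of marginal scenarios

We use two classical results on simple graphs.

- **Dirac's theorem** [19]. A 3-connected graph without two vertex-disjoint cycles is $K_5$, a wheel, or a subgraph of the graph of some $\mathcal B_n$. By Menger's theorem, this applies to every 3-connected graph without a prism minor.
- **Seymour's splitter theorem** [20]. Let $J$ be a 3-connected proper minor of a 3-connected graph $G$, and suppose $J$ is not a wheel. Then $G$ has a 3-connected minor with exactly one more edge than $J$, from which $J$ arises by deleting or contracting an edge.

**Lemma 6.** *A scenario with none of $\mathcal F_1,\dots,\mathcal F_5$ as a minor is tame.*

*Proof.—* We use induction on the number of nodes. Scenarios with at most three nodes are contained in $\mathcal B_0$. Let $\mathcal M$ have at least four nodes, and let $G$ be its graph.

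Suppose $G$ is not 3-connected. Choose a minimum separator $Z$, so $|Z|\le2$. Write $V=V_1\cup V_2$, with both sets proper, $V_1\cap V_2=Z$, and no edge between $V_1\setminus Z$ and $V_2\setminus Z$. Every context lies in $V_1$ or $V_2$.

Let $\mathcal M_i$ consist of the contexts in $V_i$ together with $Z$. It is a minor of $\mathcal M$. Indeed, if $|Z|=2$, a component on the other side is adjacent to both nodes of $Z$ and can be merged with one of them. By induction both $\mathcal M_i$ are tame. Gluing along $Z$ shows that $\mathcal M$ is tame.

Now let $G$ be 3-connected, and suppose all contexts have at most two nodes. If $G$ has no prism minor, Dirac's theorem applies. The obstructions $\mathcal F_2$ and $\mathcal F_4$ exclude $K_5$ and the wheels with at least five rim nodes. All remaining graphs in Dirac's list are contained in books.

If the prism is a proper minor of $G$, apply the splitter theorem. A 3-connected graph cannot have seven nodes and only ten edges. The minor supplied by the theorem is therefore the prism plus an edge, which is the excluded $\mathcal F_5$. So if $G$ has a prism minor, it is the prism.

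Finally, suppose $G$ is 3-connected and $pqw$ is a context. We claim that every other node $v$ is adjacent to all of $p,q,w$. There are paths $P_p,P_q,P_w$ from $v$ to these nodes, disjoint except at $v$. If $v$ is not adjacent to $w$, the interior of $P_w$ is nonempty.

In the connected graph $G-\{v,w\}$, take a shortest path $Q$ from this interior to $(P_p\cup P_q)\setminus\{v\}$. Say it ends on $P_p$. The sets
$$V_X=P_p\setminus\{v\},\quad V_Y=P_q\setminus\{v\},\quad V_C=\{w\},\quad V_T=\{v\},\quad V_D=\operatorname{int}P_w\cup\operatorname{int}Q$$
then exhibit $\mathcal F_3$ as a minor. This proves the claim.

Two adjacent nodes outside $pqw$ would now give $\mathcal F_3$ directly. Any other three-element context therefore has the form $pqv$, up to symmetry. Together with $pqw$ and $vw$, it would give $\mathcal F_1$. Hence there is no other context with three or more nodes, and $\mathcal M$ is a book. $\square$

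We can now state the main result.

**Theorem 4.** *For every finite marginal scenario $\mathcal M$, the following are equivalent.*

*(i) $\Pi_{\mathcal M}(\Gamma^*)=\Pi_{\mathcal M}(\Gamma)$.*

*(ii) $\Pi_{\mathcal M}(\Gamma^*)$ is polyhedral.*

*(iii) $\Pi_{\mathcal M}(\Gamma^*)$ is semialgebraic.*

*(iv) $\Pi_{\mathcal M}(\Gamma^*)=\Pi_{\mathcal M}(\Gamma^{\rm lin})$.*

*(v) $\mathcal M$ has none of $\mathcal F_1,\dots,\mathcal F_5$ as a minor.*

*(vi) $\mathcal M$ is tame.*

*Proof.—* Since $\Gamma$ is polyhedral, (i) implies (ii), which implies (iii). By Th. 2, each of (iii) and (iv) implies (v). Lemma 6 shows that (v) implies (vi). By Th. 3, (vi) implies (i) and (iv). $\square$

The proof also settles the computational cost in the tame case.

**Observation 1.** *Given the maximal contexts, tameness can be decided in polynomial time. For a tame scenario with $n$ nodes, $\Pi_{\mathcal M}(\Gamma^*)$ is the projection of a cone defined by $O(n^2)$ Shannon inequalities, each involving at most six variables.*

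*Proof.—* Reject any context with four or more nodes, and split along separators as in Lemma 6. This gives at most $n$ pieces, with at most $3n$ nodes in total. The scenario is tame exactly when every piece is a prism or is contained in a book, which can be checked by trying all spines.

The proof of Prop. 1 uses the polymatroid axioms only on the spine together with at most two further nodes. Impose the axioms on these sets, on each prism, and on each piece with at most three nodes. The constructions of Sec. V realize every rational solution on $\mathcal M$. Conversely, every point of $\Gamma^*$ satisfies these constraints. $\square$

## VII. Examples

### A. Bell scenarios

A Bell scenario has one node for each measurement of each party. Its contexts contain at most one measurement per party.

**Corollary 1.** *Consider a Bell scenario with at least two parties and at least two settings per party. Shannon-type entropic Bell inequalities describe its closed classical entropy cone if and only if there are two parties and one of them has at most three settings. In every other case the cone is not semialgebraic.*

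*Proof.—* The graph $K_{3,n}$ is contained in $\mathcal B_n$. If both parties have at least four settings, merging $A_i$ with $B_i$ for $i=1,2,3$ and keeping $A_4,B_4$ gives $\mathcal F_2$. With three or more parties, the sets
$$V_X=\{A_1\},\quad V_Y=\{B_1\},\quad V_C=\{C_1\},\quad V_D=\{C_2,A_2\}$$
give $\mathcal F_1$. Apply Th. 4. $\square$

Thus the cone computed for three settings per party in Ref. [9] is the true cone. Agreement of the approximations considered there would not establish this by itself. For $\mathcal F_2=K_5$ the only triangulation is trivial, so those approximations all coincide, yet none is exact.

With four settings, non-Shannon inequalities detect additional nonlocal correlations. Take the Vámos polymatroid on $X,Y,C,D$. Singletons have value $2$, pairs other than $CD$ have value $3$, and all remaining nonempty sets have value $4$. Set
$$A_1=B_1=X,\quad A_2=B_2=Y,\quad A_3=B_3=XY,\quad A_4=C,\quad B_4=D.$$
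The resulting marginal vector satisfies all Shannon-type Bell inequalities. Any polymatroid extending it has $\eta=0$ and $I(X:Y)=H(Y|X)=1$, which violates Eq. (4) for $k=2$.

This vector comes from a no-signalling distribution. On settings $i,j$, output uniform bit strings of lengths $H(A_i)$ and $H(B_j)$. Let them share their first $I(A_i:B_j)$ bits and be otherwise independent.

### B. Other scenarios

A cycle is contained in a scenario obtained by gluing triples along pairs. It is therefore tame, in agreement with Ref. [2].

The five-variable example of Ref. [9] contains the contexts $ABC$, $BCD$ and $AD$, which form $\mathcal F_1$. No finite collection of inequalities can complete the non-Shannon inequalities found there.

The Peres–Mermin square also has $\mathcal F_1$ as a minor: take two rows and merge their entries along two of the columns.

Finally, consider three parties with two settings each, retaining only one- and two-party entropies. Naming their settings $\{C,Y\}$, $\{S,T\}$ and $\{X,D\}$ exhibits $\mathcal F_5$. Even this cone is not semialgebraic.

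## VIII. Conclusion

Whether Shannon's inequalities describe a marginal entropy cone is decided by five excluded minors. When all five are absent, subspace arrangements generate the cone and a small linear program describes it. When one is present, repeated adhesivity rules out every finite polynomial description.

The classification concerns closed classical cones with unrestricted finite alphabets. It does not cover additional causal constraints, and an analogous classification for latent-variable causal structures is a natural next problem. We have also not determined whether quantum correlations with four settings per party can violate a non-Shannon Bell inequality while satisfying all those of Shannon type.
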